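\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[paper=letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\diam}{\textnormal{diam}}

\title{On the Role of a Single Edge in Escaping the Tragedy of the Commons:\\
A Short Proof of the Korman--Vacus Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\bf
We revisit the network public goods game of Korman and Vacus, in which players
may cooperate, defect, or be ``hypocritical''. Their main theorem concerns
connected regular networks where each player independently starts as a
non-defector with a fixed positive probability. If the social-pressure on
hypocrisy lies in an intermediate range, then, except with exponentially small
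probability, everyone cooperates permanently after $3D+1$ rounds, where $D$ is
the diameter. We give a short proof with no case distinction, which also lowers
the bound to $D+1$. Two neighboring non-defectors convert the whole network,
and a regular network has so many disjoint edges that such a pair is very
likely present from the start. Two brief additions give the version of the
theorem for irregular networks, and the same proof covers their model with
costly punishments.
}
\end{abstract}

\section*{Introduction}

In a ``tragedy of the commons''~\cite{hardin}, everyone would gain from general
cooperation, yet nobody gains by cooperating alone. Mild pressure from peers
can keep a cooperative population in line, but a population of defectors has
almost nobody to apply it. Korman and Vacus~\cite{KV} found a way out through
hypocrisy. A hypocritical player contributes little but still puts pressure on
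its neighbors. For suitable costs, hypocrisy spreads first, and the pressure
that it creates then makes cooperation the cheapest behavior.

Their proof follows the influence of individual non-defectors. A lone
non-defector converts its neighbors but relapses at the same moment, so the
analysis has to track parity, and it splits in two. In a non-bipartite network,
the influence is led to a shortest odd cycle and around it until two neighbors
are non-defectors simultaneously. A separate result bounds the length of that
cycle. In a bipartite network, each side is followed two rounds at a time. Each
case has its own probability estimate, and altogether the proof uses six lemmas
and three claims. We know of no other published proof of the theorem.

The underlying spreading process is also known as two-way bootstrap percolation
with threshold one. Zehmakan~\cite[proof of Theorem~4]{Z1} observed that two
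adjacent vertices take over a connected graph, and he too used an odd cycle to
produce such a pair from one vertex. Known tools can shorten the odd-cycle
step. One is the bound of twice the diameter on the exponent of a connected
non-bipartite graph~\cite{DS}. Another is an edge whose ends are equidistant
from the source, as in the analysis of amnesiac flooding by Hussak and
Trehan~\cite[Section~3]{HT}. Substituting either tool into the original proof
still leaves two cases, two parity arguments and two probability estimates. We
therefore ask:
\begin{center}
{\em Does the emergence of cooperation on regular networks\\
require a parity argument at all?}
\end{center}

It does not, because there is no need to wait for two neighboring non-defectors
to appear. A regular network on $n$ players has at least $n/4$ disjoint edges,
and each is an independent chance to have such a pair at round~$0$.

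This shortcut is our contribution. Its ingredients are elementary and known.
The cost comparisons and the spreading from an edge correspond to
\cite[Lemmas~7--9]{KV}, and we prove what we need of them in a few lines. The
count of disjoint edges is the standard bound for a maximal matching. Using
disjoint sets as independent trials is also standard; in particular,
Zehmakan~\cite[Section~2.2]{Z2} does so to prove survival in two-way bootstrap
percolation on tori. No cited result is used in our proofs.

\section*{Results}

Both models below are those of~\cite{KV}. There are $n\geq 2$ players, placed
on the vertices of a connected network $G$. Rounds are synchronous. For round
$t+1$, each player adopts a behavior of least cost against the behaviors of its
neighbors at round $t$. Our results hold however ties are broken. We say that
the system {\em converges by round $T$} if every player is a cooperator at every
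round $t\geq T$.

\subsection*{The main model}

A player is a cooperator, a hypocritical player, or a defector. Call it
{\em active} if it is not a defector. With $k$ active neighbors, the three
behaviors cost
\[
\text{cooperator: } 1,\qquad
\text{hypocritical: } E_h+k\rho_h,\qquad
\text{defector: } k\rho_d .
\]
Here $0<E_h<1$ is the energetic cost of hypocrisy, and $\rho_h,\rho_d>0$
measure the social-pressure coming from one active neighbor. At round $0$,
players are active independently with a fixed probability $0<\epsilon<1$ (see
Methods).

\begin{theorem}\label{thm:main}
Let $G$ be a connected $\Delta$-regular network with $n\geq2$ players, and
suppose that
\begin{equation}\label{eq:range}
(1-E_h)/\Delta<\rho_h<\rho_d-E_h .
\end{equation}
Then the system converges by round $\diam(G)+1$ with probability at least
$1-c^{-n}$, where $c=(1-\epsilon^2)^{-1/4}>1$.
\end{theorem}

This is \cite[Theorem~1]{KV} with $\diam(G)+1$ in place of $3\cdot\diam(G)+1$.
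The proof is in the SI, Section~\ref{sec:main}, together with the extension to
networks of minimal degree $\Delta$ (Theorem~\ref{thm:general}). In words, the
right inequality in Eq.~\eqref{eq:range} says that one active neighbor is
enough to make a player active. Two active neighbors therefore sustain each
other, and within $\diam(G)$ rounds they activate everybody. The left
inequality then makes everybody cooperate. The chance that none of $n/4$ or
more disjoint edges starts with two active ends is at most
$(1-\epsilon^2)^{n/4}$.

\subsection*{The model with costly punishments}

In the {\em two-order model}, a player decides whether to contribute
($\chi_1\in\{0,1\}$) and whether to punish ($\chi_2\in\{0,1\}$). A cooperator
does both and a defector does neither. A player with $k$ punishing neighbors
pays
\begin{equation}\label{eq:two}
\bigl[\chi_1\alpha_1+(1-\chi_1)k\beta_1\bigr]
+\bigl[\chi_2\alpha_2+(1-\chi_2)k\beta_2\bigr],
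\end{equation}
where $\alpha_1,\alpha_2,\beta_1,\beta_2>0$. At round $0$, players punish
independently with probability $2\epsilon/3$ (see Methods). The next theorem
improves the number of rounds in \cite[Theorem~2]{KV} in the same way.

\begin{theorem}\label{thm:second}
Let $G$ be a connected $\Delta$-regular network with $n\geq2$ players following
the two-order model, and suppose that $\alpha_2<\beta_2$ and
$\alpha_1<\Delta\beta_1$. Then the system converges by round $\diam(G)+1$ with
probability at least $1-c^{-n}$, where $c=(1-4\epsilon^2/9)^{-1/4}>1$.
\end{theorem}

\section*{Discussion}

Odd cycles determine whether a single non-defector can convert a network. When
a fixed fraction of a large regular network starts active, they are no longer
needed, and the theorem reduces to a comparison of costs, an induction on
distance, and a count of edges.

Two qualifications apply. First, an irregular network may have few disjoint
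edges. To obtain a failure probability exponentially small in $n$ for irregular
non-bipartite networks, we keep one short parity step. Second, the theorems
of~\cite{KV} leave $c$ unspecified, but for small $\epsilon$ their proofs give
an exponential rate of order $\epsilon$, whereas disjoint edges give a rate of
order $\epsilon^2$. Remark~\ref{rem:rate} recovers those finer estimates too.

\section*{Methods}

In the main model, each player starts as a defector with probability
$1-\epsilon$, and with each of the other two behaviors with probability
$\epsilon/2$. In the two-order model, it starts as a defector with probability
$1-\epsilon$, and with each of the other three behaviors with probability
$\epsilon/3$. Two of those three behaviors punish. Different players are
initialized independently, and $\epsilon$ does not depend on $G$.

\clearpage
\appendix
\centerline{\Huge Supplementary Information}

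\section{Preliminaries}

Networks are finite, simple, undirected and connected, with $n\geq2$ players.
We write $d(u,v)$ for the length of a shortest path from $u$ to $v$, and
$D=\diam(G)$ for the largest such distance. For an integer $\Delta\geq1$, a
network has {\em minimal degree $\Delta$} if all degrees are at least $\Delta$,
and is {\em $\Delta$-regular} if they all equal $\Delta$. It is {\em bipartite}
if its players can be given two colors so that neighbors always differ.

A {\em matching} is a set of edges no two of which share an end, and the ends
of its edges are the {\em matched} players. A matching is {\em maximal} if no
edge can be added to it, that is, if every edge of $G$ has a matched end. One is
obtained by picking disjoint edges for as long as possible.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Theorem~\ref{thm:main} is item (a) of the following statement. The other two
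items serve only to extend it to irregular networks.

\begin{theorem}\label{thm:general}
Let $G$ be a connected network with $n\geq2$ players, diameter $D$ and minimal
degree $\Delta$, and suppose that Eq.~\eqref{eq:range} holds.
\begin{itemize}
\item[(a)] If $G$ is $\Delta$-regular, the system converges by round $D+1$ with
probability at least $1-(1-\epsilon^2)^{n/4}$.
\item[(b)] For every such $G$, the system converges by round $D+1$ with
probability at least $1-(1-\epsilon^2)^{\Delta/2}$.
\item[(c)] If $G$ is not bipartite, the system converges by round $2D+1$ with
probability at least $1-(1-\epsilon)^n$.
\end{itemize}
\end{theorem}

With $c=(1-\epsilon^2)^{-1/4}$, the three failure probabilities are at most
$c^{-n}$, $c^{-\Delta}$ and $c^{-n}$. Theorem~\ref{thm:general} thus implies all
of \cite[Theorem~6]{KV}, where (a) and (b) are stated for bipartite networks
only, and (c) allows $3D+1$ rounds.

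\medskip
Consider a player with $k$ active neighbors at some round.
Eq.~\eqref{eq:range} gives two rules.
\begin{itemize}
\item[(R1)] {\em If $k\geq1$, the player is active at the next round}, because
$E_h+k\rho_h\leq k(E_h+\rho_h)<k\rho_d$.
\item[(R2)] {\em If $k\geq\Delta$, the player cooperates at the next round},
because $1<E_h+k\rho_h<k\rho_d$.
\end{itemize}

\begin{lemma}\label{lem:edge}
If two neighbors $x,y$ are active at round $t$, then the system converges by
round $t+D+1$.
\end{lemma}

\begin{proof}
By (R1), $x$ and $y$ keep each other active from round $t$ on. Also by (R1), if
a player is active from round $r$ on, then its neighbors are active from round
$r+1$ on. By induction on distance, each player $v$ is active from round
$t+d(x,v)$ on. Hence everyone is active from round $t+D$ on, and by (R2)
everyone cooperates from round $t+D+1$ on.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
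Fix a maximal matching, with $m$ edges. Each of these edges has both ends
active at round $0$ with probability $\epsilon^2$, and these events are
independent because the edges are disjoint. By Lemma~\ref{lem:edge},
\begin{equation}\label{eq:matching}
\Pr[\text{the system converges by round } D+1]\;\geq\;1-(1-\epsilon^2)^m .
\end{equation}
Each of the $n\Delta/2$ edges of $G$ contains one of the $2m$ matched players,
and each player lies on $\Delta$ edges. Hence $n\Delta/2\leq 2m\Delta$, that
is, $m\geq n/4$.
\end{proof}

Theorem~\ref{thm:main} is now proved. We turn to irregular networks.

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Eq.~\eqref{eq:matching} did not use regularity. If some player is unmatched,
then all its neighbors are matched, so $2m\geq\Delta$. Otherwise $2m=n>\Delta$.
\end{proof}

For the last item we use an edge whose ends are equidistant from a source, as
in~\cite{HT}.

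\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
With probability $1-(1-\epsilon)^n$, some player $s$ is active at round $0$. By
(R1) along a shortest path, each player $v$ is then active at round $d(s,v)$.
Color $v$ by the parity of $d(s,v)$. Since $G$ is not bipartite, some neighbors
$x,y$ have the same color. Their distances from $s$ differ by at most one, so
they are equal. Apply Lemma~\ref{lem:edge} with $t=d(s,x)=d(s,y)\leq D$.
\end{proof}

The next two remarks are not needed for the theorems.

\begin{remark}[The number of rounds]
In Theorem~\ref{thm:main}, $D+1$ cannot in general be replaced by $D$. Take the
complete network on $n\geq3$ players, so that $D=1$ and $\Delta=n-1$. Choose
$(1-E_h)/(n-1)<\rho_h<(1-E_h)/(n-2)$ and $\rho_d>E_h+\rho_h$. Then
Eq.~\eqref{eq:range} holds, but a player with a defecting neighbor strictly
prefers hypocrisy to cooperation. Convergence by round $1$ therefore requires
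everyone to start active, which has probability $\epsilon^n$.
\end{remark}

\begin{remark}[The exponential rate]\label{rem:rate}
For non-bipartite networks, item (c) has the same probability bound as the
proof in~\cite{KV}. For bipartite networks, that proof uses the event that each
side contains an initially active player \cite[Lemma~12]{KV}, and its argument
can be condensed as follows. On this event, for every $v$ there is an initially
active $s$ with $d(s,v)\equiv D \pmod 2$. By (R1), $v$ is active at round
$d(s,v)\leq D$ and, by way of any neighbor, at every second round afterwards.
So everyone is active at round $D$, and (R1) and (R2) give convergence by round
$D+1$. If the sides have sizes $a$ and $b$, the event has probability
$(1-(1-\epsilon)^a)(1-(1-\epsilon)^b)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:second}}

The following statement implies both Theorem~\ref{thm:second} and
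\cite[Theorem~13]{KV}. Its proof needs no coupling between the two models.

\begin{theorem}
Let $G$ be a connected network with $n\geq2$ players, diameter $D$ and minimal
degree $\Delta$, following the two-order model with $\alpha_2<\beta_2$ and
$\alpha_1<\Delta\beta_1$. Then items (a)--(c) of Theorem~\ref{thm:general} hold
with $2\epsilon/3$ in place of $\epsilon$.
\end{theorem}

\begin{proof}
Now call a player active if it punishes, and consider a player with $k$ active
neighbors. The two brackets in Eq.~\eqref{eq:two} are minimized separately. If
$k\geq1$, then $\alpha_2<k\beta_2$, so the player chooses $\chi_2=1$. This is
(R1). If $k\geq\Delta$, then also $\alpha_1<k\beta_1$, so it chooses
$\chi_1=\chi_2=1$. This is (R2). The proofs of Lemma~\ref{lem:edge} and
Theorem~\ref{thm:general} use only these two rules and the fact that players
start active independently with a common probability, which is now
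$2\epsilon/3$.
\end{proof}

\end{document}
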